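# Optimal Approximation Rates of Incremental Feedforward Neural Networks with Random Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract** An incremental network receives one random hidden unit at a time. The output weight of that unit is its inner product with the current error, and it is never changed afterwards. We prove that this construction attains the optimal order of approximation if the units are drawn from an explicit sequence of distributions that does not depend on the target. For radial basis function (RBF) units on $R^d$, every decaying target of Sobolev smoothness $s$ is approximated at the rate $n^{-s/d}$, with no logarithmic loss. The activation may be any non-zero, rapidly decaying radial function of the same smoothness. An inverse theorem shows that this smoothness is necessary for both the target and the activation. Identically distributed units never attain the optimal order, whatever their distribution. For translation and dilation invariant (TDI) units we obtain the optimal order $n^{-s}(\log n)^{(d-1)s}$ on periodic classes of mixed smoothness.

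**Keywords** approximation rate; incremental feedforward neural networks; RBF neural networks; TDI neural networks; random hidden units; inverse theorem.

**MR(2020) Subject Classification** 41A25; 41A27; 41A30; 68T07

## 1. Introduction

A density theorem says that a family of neural networks can reach any accuracy. The next questions are how many hidden units this takes, and whether a cheap construction needs more of them than an expensive one. We answer these questions for a construction that involves no training of hidden parameters and no linear systems.

A three-layered network with $n$ hidden units computes

$$f_n(x)=\sum_{i=1}^n\beta_ig_i(x),\qquad \beta_i\in R,\ x\in R^d. \tag{1}$$

Let the activation function $g$ have norm one in $L^2(R^d)$. An RBF unit has radial $g$ and the form

$$g_{a,b}(x)=b^{-d/2}g\Big(\frac{x-a}{b}\Big),\qquad a\in R^d,\ b>0. \tag{2}$$

A TDI unit has a separate width for each variable:

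$$g_{a,b}(x)=(b_1\cdots b_d)^{-1/2}g\Big(\frac{x_1-a_1}{b_1},\dots,\frac{x_d-a_d}{b_d}\Big). \tag{3}$$

Given a target $f$, the incremental construction draws $g_n$ at random and sets

$$e_0=f,\qquad \beta_n=\langle e_{n-1},g_n\rangle,\qquad e_n=f-f_n=e_{n-1}-\beta_ng_n. \tag{4}$$

Huang, Chen and Siew [1] proposed (4) for networks on compact sets. Long, Li and Nan [2] considered $L^2(R^d)$ and stated that $e_n\to0$ with probability one for every non-zero RBF or TDI activation. Their argument extracts a norm-convergent subsequence from a bounded sequence, a step that is not available in infinite dimensions. For independent units with a common distribution of full support the conclusion is nevertheless true, by work of Kwapień and Mycielski [3] on the Kaczmarz algorithm. The construction is described in [2] as efficient, but no rate is given.

The later rates known to us are of three kinds.

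First, there are Hilbert space estimates for identically distributed units. Griebel and Oswald [4] obtain errors of order at best $n^{-1/2}$ for a variant that rescales the old weights. Guo, Lin and Zhou [5] give rates of weak convergence for constant steps, and of strong convergence for relaxed steps. Dereziński and Dong [6] prove the dimension-free bound $E\beta_n^2=O(1/n)$, which concerns the weights rather than $\|e_n\|$.

Second, networks with prescribed or random hidden parameters attain optimal or nearly optimal Sobolev rates when all output weights are chosen together [7, 8].

Third, correcting the error with ever narrower radial functions is an old idea. It appears in Platt's network [9] and in multiscale interpolation [10–12]. The estimate in [11] requires an interpolation problem to be solved on each level and has a small loss in the exponent. Level-dependent random sampling is also how Krieg [13] obtains optimal Monte Carlo rates for recovery from function values.

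We know of no earlier optimal-order result for the rule (4) itself. We keep that rule and keep the units independent of each other and of $f$. We only allow their distribution to depend on $n$. Our main conclusion is that, for non-zero compactly supported $f$ and radial $g$, and a sufficiently large constant in the sampling schedule,

$$\sum_{n\ge1}n^{2s/d-1}E\|f-f_n\|^2<\infty\quad\Longleftrightarrow\quad f\in H^s\ \text{ and }\ g\in H^s .$$

The direct half also covers Gaussians and other rapidly decaying activations, including those of mean zero. Its order $n^{-s/d}$ cannot be improved by recomputing all output weights. The dependence of the distribution on $n$ is indispensable: no fixed distribution is optimal, and the usual sampling from a compact parameter set cannot beat the exponent $1/2$ even for smooth targets.

Section 2 defines the distributions and develops the estimates. Section 3 contains the direct and inverse theorems, the lower bounds and the theorem for TDI units. Section 4 summarizes the results and their limits.

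## 2. Definitions and lemmas

Functions are real valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\hat v(\xi)=\int v(x)\exp(-2\pi ix\cdot\xi)\,dx$. The notation $X\lesssim Y$ means $X\le KY$, where $K$ may change from line to line, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. For a bilinear form, $Q(v)$ stands for $Q(v,v)$.

For independent random unit vectors $g_n$, put $C_nv=E[\langle v,g_n\rangle g_n]$. Then $0\le C_n\le I$ and $\operatorname{tr}C_n=1$. Let $E_n$ denote expectation given $g_1,\dots,g_n$. By (4),

$$\|e_{n-1}\|^2-\|e_n\|^2=\beta_n^2,\quad E_{n-1}e_n=(I-C_n)e_{n-1},\quad E_{n-1}\beta_n^2=\langle C_ne_{n-1},e_{n-1}\rangle. \tag{5}$$

For the symmetric forms $Q$ used below, and $v=e_{n-1}$, expansion of the square gives

$$E_{n-1}Q(e_n)=Q(v)-2Q(v,C_nv)+E_{n-1}[\beta_n^2Q(g_n)]. \tag{6}$$

The factor $2$ in (6) drives the proof. We shall construct a Sobolev-type form which, after normalization, is at most $5/4$ on each new unit and almost commutes with $C_n$.

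**Definition 2.1** *Let $\|v\|_{H^s}^2=\int(1+|\xi|)^{2s}|\hat v|^2d\xi$. For an integer $m\ge0$, the space $H^s_m$ has the norm $\|v\|_{s,m}=\sum_{|\gamma|\le m}\|x^\gamma v\|_{H^s}$. Put $H^s_\infty=\bigcap_mH^s_m$.*

Thus $H^s_\infty$ contains all Schwartz functions and all compactly supported functions in $H^s$.

**Definition 2.2** *Let $\ell(x)=(1+|x|)\log^2(3+|x|)$. For $N\ge1$ set*

$$h(x)=\frac{\ell(x)}N,\qquad \Lambda=1+\log N,\qquad B=\exp(\Lambda^5),\qquad \omega_b(a)=\Big(1-\frac{h(a)}b\Big)_+. \tag{7}$$

*The distribution of level $N$ has the density*

$$Z_N^{-1}\,\omega_b(a)\,b^{-d-1}\quad\text{on}\quad U_N=\{(a,b):h(a)\le b\le B\}, \tag{8}$$

*where $Z_N$ is the normalizing constant. Given $c\ge1$, a sequence of RBF units is called $c$-refining if the units are independent and the parameters of $g_n$ have the distribution of level $N_n=(1+n/c)^{1/d}$.*

The density (8) is a truncation of the Haar measure of the affine group. The sets $U_N$ are compact and increase with $N$. On $U_N$ we have $b\ge1/N$ and $|a|\le NB$.

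Moreover $Z_N\asymp N^d$. The upper bound follows from $\int\ell^{-d}dx<\infty$. For the lower bound, integrate over $\ell(a)\le3/2$ and $2\le Nb\le5/2$.

Let $G_b$ be the convolution operator with multiplier $\hat g(b\xi)$. Since $\langle v,g_{a,b}\rangle=b^{d/2}G_bv(a)$, we have $C_n=A_{N_n}/Z_{N_n}$, where

$$A_N=\int_{1/N}^BG_b\,\omega_b\,G_b\,\frac{db}b. \tag{9}$$

Up to the end of Lemma 2.8 we fix $s>0$ and a radial $g\in H^s_\infty$ with $\|g\|=1$. Constants there do not depend on $N$ or $c$. Put

$$B_1=N^{4d}B,\qquad \sigma=\min(s,1/2),\qquad \varepsilon=N^{-\sigma/2}.$$

**Lemma 2.3** *Let $N$ be sufficiently large. If $(a,b)\in U_N$, $0<r\le B_1$ and $D=1+|x-a|/r$, then*

$$|h(x)-h(a)|\le N^{-1/2}rD^2. \tag{10}$$

*For $0<b\le B$, $0<t\le B_1$ and all $y,z\in R^d$,*

$$|\omega_b(y)-\omega_b(z)|\le\min\Big\{1,\ \varepsilon\,\frac tb\Big(1+\frac{|y-z|}t\Big)^2\Big\}. \tag{11}$$

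**Proof** On the segment from $a$ to $x$ we have $|z|\le B_1D$. Hence the Lipschitz constant of $\ell$ on this segment is at most $3\log^2(3+B_1D)\lesssim\Lambda^{10}D$. As $|x-a|\le rD$, this proves (10).

The left side of (11) vanishes unless $(y,b)$ or $(z,b)$ belongs to $U_N$. In that case it is at most $|h(y)-h(z)|/b$, and (10) applies with $r=t$. □

A real radial function $\varphi$ with $\hat\varphi\in C_c^\infty(R^d\setminus\{0\})$ will be called a band function. Write $\varphi_t=t^{-d}\varphi(\cdot/t)$.

**Lemma 2.4** *Let $\varphi$ be a band function, $m>d/2$ and $v\in H^s_m$. Put*

$$\nu_v(\tau)=\big\|\big(1+|\cdot|/\max(1,\tau)\big)^m(\varphi_\tau*v)\big\|.$$

*Then*

$$\nu_v(\tau)\lesssim\min(\tau^s,\tau^{-1/2})\|v\|_{s,m},\qquad \int_0^1\tau^{-2s}\nu_v(\tau)^2\frac{d\tau}\tau\lesssim\|v\|_{s,m}^2. \tag{12}$$

*If $\hat k(\xi)=\hat\varphi(t\xi)\hat g(b\xi)$ and $r=\max(t,b)$, then for each fixed $M\ge0$*

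$$\int|k(y)|(1+|y|/r)^Mdy\lesssim(t/r)^s. \tag{13}$$

**Proof** For $|\gamma|\le m$,

$$x^\gamma(\varphi_\tau*v)=\sum_{\gamma'+\gamma''=\gamma}\binom{\gamma}{\gamma'}\tau^{|\gamma'|}(x^{\gamma'}\varphi)_\tau*(x^{\gamma''}v).$$

The Fourier transform of $(x^{\gamma'}\varphi)_\tau$ is bounded and is supported where $|\xi|\asymp1/\tau$. Plancherel's theorem gives the assertions of (12) for $\tau\le1$.

For $\tau>1$, divide the identity by $\tau^{|\gamma|}$. The terms with $\gamma''\ne0$ are $O(\tau^{-1})\|v\|_{s,m}$. The remaining term is $O(\tau^{-d/2})\|v\|_{L^1}$ by Young's inequality, and $\|v\|_{L^1}\lesssim\|v\|_{s,m}$.

In (13) we may rescale so that $b=1$. For $t\le1$, use the Cauchy–Schwarz inequality and (12) with $v=g$ and $m>M+d/2$. For $t>1$, use $1+|y+z|/t\le(1+|y|/t)(1+|z|)$ and the integrability of $(1+|z|)^Mg$. □

We now choose a band function adapted to $g$. By continuity there is $\rho>0$ such that

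$$\int\big((|\xi|/\rho)^{2s}-1\big)_+|\hat g(\xi)|^2d\xi=\frac1{16}, \tag{14}$$

because the integral tends to $\infty$ as $\rho\to0$ and to $0$ as $\rho\to\infty$. The function $\hat g$ is smooth and radial, and by (14) it does not vanish identically on $|\xi|>\rho$. So it has no zero on some shell $\rho_1\le|\xi|\le\rho_2$ with $\rho<\rho_1<\rho_2$.

Put $u=\rho/\rho_1<1$. Fix a band function $\psi$ with $\hat\psi$ supported in this shell and $\int_0^\infty\hat\psi(t\xi)^2dt/t=1$ for $\xi\ne0$. With $\Psi_tv=\psi_t*v$, Calderón's identity $\int_0^\infty\|\Psi_tv\|^2dt/t=\|v\|^2$ holds.

**Definition 2.5** *Let $\lambda=N^{2s}$ and*

$$w_1(x,t)=\Big(\frac{\ell(x)}{ut}\Big)^{2s},\qquad w_2(t)=\exp\big(2s((\log_+t)^{1/5}-1)\big).$$

*With $p_t(x)=(w_1(x,t)/\lambda-1)_+$ and $q_t=(w_2(t)/\lambda-1)_+$, define*

$$P_N(v,z)=\int_0^\infty\langle(p_t+q_t)\Psi_tv,\Psi_tz\rangle\frac{dt}t,\qquad Q_N(v,z)=\lambda\big(\langle v,z\rangle+2P_N(v,z)\big). \tag{15}$$

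Note that $p_t(x)>0$ exactly when $h(x)>ut$, and $q_t>0$ exactly when $t>B$. Also

$$Q_N(v)=\int_0^\infty\!\!\int\big[\lambda+2(w_1-\lambda)_++2(w_2-\lambda)_+\big]|\Psi_tv(x)|^2dx\frac{dt}t. \tag{16}$$

For $m>s$ we have

$$w_1(x,t)\lesssim\begin{cases}t^{-2s}(1+|x|)^{2m},&t\le1,\\ \log^{4s}(3+t)\,(1+|x|/t)^{2m},&t>1,\end{cases}\qquad w_2(t)\lesssim\max(1,t)^{1/2}. \tag{17}$$

The bracket in (16) is at least $\max(1,t^{-2s})$. Hence, for $m>\max(s,d/2)$, (12) and (17) give

$$\|v\|_{H^s}^2\lesssim Q_N(v)\lesssim\lambda\|v\|^2+\|v\|_{s,m}^2. \tag{18}$$

We also need pointwise bounds for $p_t$. Let $N$ be large, $(a,b)\in U_N$, $t\le B_1$, $r=\max(t,b)$ and $D=1+|x-a|/r$. By (10), both $h(x)$ and $h(a)$ are at most $2rD^2$. From $|X^{2s}-Y^{2s}|\lesssim|X-Y|^{2\sigma}\max(X,Y)^{2s-2\sigma}$ we obtain

$$p_t(x)\lesssim(r/t)^{2s}D^{4s},\qquad |p_t(x)-p_t(a)|\lesssim\varepsilon^2(r/t)^{2s}D^{4s},\qquad p_t(a)=0\ \text{ if }t\ge b/u. \tag{19}$$

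Finally, split $P_N=P'+J+P''$. Here $P'$ is the contribution of $p_t$ for $t\le B_1$, $J$ is that of $q_t$ for $t\le B_1$, and $P''$ is that of $p_t+q_t$ for $t>B_1$.

**Lemma 2.6** *For large $N$ and all $(a,b)\in U_N$,*

$$|J(v,z)|\lesssim\Lambda^{-3}\|v\|\|z\|,\qquad P''(g_{a,b})\lesssim N^{-3d},\qquad P_N(g_{a,b})\le\frac18. \tag{20}$$

**Proof** Concavity of the fifth root gives $1+q_t\le(t/B)^{2s/(5\Lambda^4)}$ for $t\ge B$. Thus $q_t\lesssim\Lambda^{-3}$ for $t\le B_1$, which proves the first estimate.

Take $m>\max(2s,d/2)$ and $\varphi=\psi$ in Lemma 2.4. By scaling,

$$\big\|(1+|\cdot-a|/\max(t,b))^m\,\Psi_tg_{a,b}\big\|=\nu_g(t/b).$$

For $t>B_1$ we have $|a|\le t$ and $\log(3+t)\lesssim\Lambda^5(1+\log(t/B))$. Since $\Lambda^{20s}\lesssim\lambda$, (17) and the bound for $q_t$ give

$$p_t(x)+q_t\lesssim(t/B)^{1/4}(1+|x-a|/t)^{2m}.$$

By (12), $\nu_g(t/b)^2\lesssim B/t$. Therefore $P''(g_{a,b})\lesssim\int_{B_1}^\infty(B/t)^{3/4}dt/t\lesssim N^{-3d}$.

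Next use (19), the inequality $h(a)\le b$, and the substitution $\tau=t/b$:

$$P'(g_{a,b})\le\int_0^\infty\!\!\int\big((u\tau)^{-2s}-1\big)_+\hat\psi(\tau\xi)^2|\hat g(\xi)|^2d\xi\frac{d\tau}\tau+K\varepsilon^2\int_0^\infty\max(1,\tau^{-2s})\nu_g(\tau)^2\frac{d\tau}\tau .$$

Where $\hat\psi(\tau\xi)\ne0$ we have $(u\tau)^{-1}\le|\xi|/\rho$. So the first term is at most $1/16$, by (14). The second is $O(\varepsilon^2)$, by (12). Adding the three parts proves the last estimate. □

The next lemma shows that the units detect the part of a function on which $p_t$ and $q_t$ vanish.

**Lemma 2.7** *There is $K_1=K_1(d,s,g)$ such that, for large $N$ and all $v\in L^2(R^d)$,*

$$M_N(v):=\int_0^B\!\!\int_{h(x)\le ut}|\Psi_tv(x)|^2dx\frac{dt}t\le K_1\langle A_Nv,v\rangle+\frac14\|v\|^2. \tag{21}$$

**Proof** Only $t\ge1/N$ contributes, and $\omega_t(x)\ge1-u$ on the domain of integration. Define a band function by $\hat\varphi=\hat\psi/\hat g$, and let $\Phi_t$ be convolution with $\varphi_t$. Then $\Psi_t=\Phi_tG_t$, so

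$$\omega_t\Psi_tv=\Phi_t\omega_tG_tv-[\Phi_t,\omega_t]G_tv,$$

where $[X,Y]=XY-YX$. By (11) and Young's inequality, the commutator has norm $O(\varepsilon)$. Hence

$$\|\omega_t\Psi_tv\|^2\lesssim\langle\omega_tG_tv,G_tv\rangle+\varepsilon^2\|v\|^2.$$

Integrate over $[1/N,B]$ and note that $\varepsilon^2\int_{1/N}^Bdt/t\le2\varepsilon^2\Lambda^5\to0$. □

The main estimate is an inequality of Gårding type. It says that the mean step can hardly increase $P_N$.

**Lemma 2.8** *Let $m>\max(s,d/2)$ and $\delta=\sigma/4$. For large $N$ and all $v\in H^s_m$,*

$$P_N(v,A_Nv)\ge-\frac1{16}\langle A_Nv,v\rangle-K\Lambda^{-1}\|v\|^2-KN^{-\delta}P_N(v). \tag{22}$$

**Proof** Write $A=A_N$. The function $Av$ is an integral of units over the compact set $U_N$, with coefficients of total mass at most $Z_N\|v\|$. This justifies the interchanges of integrals below. By (20) it also gives

$$|P''(v,Av)|\lesssim N^d\|v\|\,P_N(v)^{1/2}N^{-3d/2}\lesssim N^{-d/2}\big(\|v\|^2+P_N(v)\big). \tag{23}$$

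By (9), $\|A\|\lesssim\Lambda^5$. Since $\|Av\|^2\le\|A\|\langle Av,v\rangle$, (20) gives

$$|J(v,Av)|\le K\Lambda^{-1/2}\|v\|\langle Av,v\rangle^{1/2}\le\frac1{16}\langle Av,v\rangle+K\Lambda^{-1}\|v\|^2. \tag{24}$$

It remains to bound from below

$$P'(v,Av)=\int_{1/N}^B\int_0^{B_1}T(t,b)\frac{dt}t\frac{db}b,\qquad T(t,b)=\langle p_t\Psi_tv,\Psi_tG_b\omega_bG_bv\rangle.$$

Fix $t$ and $b$. Write $p=p_t$, $\omega=\omega_b$, $F=\Psi_tv$ and $r=\max(t,b)$. Take a band function $\chi$ with $\hat\chi=1$ on the support of $\hat\psi$. Let $S$ be the operator with multiplier $\hat\chi(t\xi)\hat g(b\xi)$. Its kernel $k$ is even and satisfies (13). Since $\Psi_tG_b=S\Psi_t$,

$$T(t,b)=\langle pF,S\omega SF\rangle+\big\langle\sqrt p\,F,\ \sqrt p\,S[\Psi_t,\omega]G_bv\big\rangle. \tag{25}$$

By symmetry, the first term of (25) equals

$$\int\omega(a)\iint k(x-a)k(y-a)\frac{p(x)+p(y)}2F(x)F(y)\,dx\,dy\,da.$$

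Insert the identity

$$\frac{p(x)+p(y)}2=\sqrt{p(x)p(y)}+\frac12\big(\sqrt{p(x)}-\sqrt{p(y)}\big)^2.$$

The first summand contributes $\|\sqrt\omega\,S(\sqrt p\,F)\|^2\ge0$. When $\omega(a)\ne0$, (19) bounds the second summand by

$$K\varepsilon^2(r/t)^{2s}(1+|x-a|/r)^{4s}(1+|y-a|/r)^{4s}.$$

By (13), the two kernels $k$ cancel the factor $(r/t)^{2s}$. Young's inequality therefore gives

$$\langle pF,S\omega SF\rangle\ge-K\varepsilon^2\|F\|^2. \tag{26}$$

For the second term of (25), the operator $\sqrt p\,S[\Psi_t,\omega]$ has the kernel

$$(x,z)\mapsto\sqrt{p(x)}\int k(x-y)\psi_t(y-z)\big(\omega(z)-\omega(y)\big)dy.$$

Where the integrand is non-zero, one of the points $y,z$, call it $a$, satisfies $(a,b)\in U_N$. For either choice,

$$1+|x-a|/r\le(1+|x-y|/r)(1+|y-z|/t).$$

If $t<b/u$, apply the first estimate of (19) together with (11). If $t\ge b/u$, apply the other two statements of (19) together with $|\omega(z)-\omega(y)|\le1$. In both cases,

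$$\sqrt{p(x)}\,|\omega(z)-\omega(y)|\lesssim\varepsilon\min(1,t/b)\,(r/t)^s(1+|x-y|/r)^{2s}(1+|y-z|/t)^{2s+2}.$$

By (13) and Young's inequality, the operator has norm at most $K\varepsilon\min(1,t/b)$. Together with (26), this shows that

$$T(t,b)\ge-K\varepsilon^2\|\Psi_tv\|^2-K\varepsilon\min(1,t/b)\,\|\sqrt{p_t}\,\Psi_tv\|\,\|v\|.$$

Integrate in $t$, using the Cauchy–Schwarz inequality and $\int_0^{B_1}\min(1,t/b)^2dt/t\lesssim\Lambda^5$. Then integrate in $b$. The result is

$$P'(v,Av)\ge-K\varepsilon\Lambda^{15/2}\big(\|v\|^2+P_N(v)\big). \tag{27}$$

As $\varepsilon\Lambda^{15/2}\lesssim N^{-\delta}\lesssim\Lambda^{-1}$, the estimates (23), (24) and (27) prove (22). □

The last lemma is used for the inverse theorem. It does not assume that $g\in H^s_\infty$.

**Lemma 2.9** *Let $g\in L^1\cap H^{s_0}$ be radial, where $s_0\ge0$ and $\|g\|=1$. Let the units be $c$-refining, and let $0<s_1<s_0+d/2$. If $v_k\in L^2(R^d)$ and $v_n=(I-C_n)v_{n-1}$ for $n>k$, then*

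$$\|v_k\|_{H^{s_1}}^2\le K\sum_{n\ge k}(n+1)^{2s_1/d-1}\|v_n\|^2, \tag{28}$$

*where $K$ does not depend on $v_k$.*

**Proof** Denote the sum by $W$ and assume that it is finite. The norms $\|v_n\|$ are non-increasing, so $v_n\to0$ and $v_k=\sum_{n>k}C_nv_{n-1}$. Since $0\le C_n\le I$,

$$\langle C_nv_{n-1},v_{n-1}\rangle\le\|v_{n-1}\|^2-\|v_n\|^2.$$

Summation by parts gives $\sum_{n>k}N_n^{2s_1}\langle C_nv_{n-1},v_{n-1}\rangle\lesssim W$. By the Cauchy–Schwarz inequality, for $z\in L^2$,

$$|\langle v_k,z\rangle|^2\lesssim W\sum_{n\ge1}N_n^{-2s_1}\langle C_nz,z\rangle. \tag{29}$$

Regard $\hat g$ as a function of the radius, and put $\Gamma(y)=\int_y^\infty|\hat g(\tau)|^2d\tau/\tau$. Polar coordinates give $\Gamma(y)\lesssim y^{-d-2s_0}$ for $y\ge1$. Boundedness of $\hat g$ gives $\Gamma(y)\lesssim1+\log(1/y)$ for $y<1$. By (9) and $\omega_b\le1$,

$$\langle C_nz,z\rangle\lesssim\frac1n\int\Gamma(|\xi|/N_n)|\hat z(\xi)|^2d\xi.$$

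Group the indices $n$ according to the dyadic size of $N_n$. Since $0<2s_1<d+2s_0$, we find

$$\sum_nn^{-1}N_n^{-2s_1}\Gamma(|\xi|/N_n)\lesssim|\xi|^{-2s_1}.$$

So the right side of (29) is at most $KW\int|\xi|^{-2s_1}|\hat z|^2d\xi$. By duality, $\int|\xi|^{2s_1}|\hat v_k|^2d\xi\lesssim W$. Also $\|v_k\|^2\lesssim W$. □

## 3. Main results and proof

Throughout this section the weights are given by (4). We measure the speed of convergence by

$$\mathcal E_s(f)=\sum_{n\ge0}(n+1)^{2s/d-1}E\|f-f_n\|^2. \tag{30}$$

**Theorem 3.1** *Let $s>0$, and let $g\in H^s_\infty$ be radial with $\|g\|=1$. There is $c_0=c_0(d,s,g)$ with the following property. If the units are $c$-refining with $c\ge c_0$, and $m>\max(s,d/2)$, then for all $f\in H^s_m$ and $n\ge1$*

$$E\|f-f_n\|^2\le Kn^{-2s/d}\|f\|_{s,m}^2,\qquad \mathcal E_s(f)+\sup_nE\|f-f_n\|_{H^s}^2\le K\|f\|_{s,m}^2, \tag{31}$$

*where $K=K(d,s,g,m,c)$. Moreover, $\|f-f_n\|=o(n^{-s/d})$ with probability one.*

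**Proof** Write $Q_n=Q_{N_n}$ and $\lambda_n=N_n^{2s}$. Take $n$ so large that Lemmas 2.6–2.8 apply with $N=N_n$. Abbreviate $v=e_{n-1}\in H^s_m$, $A=A_N$, $Z=Z_N$ and $\lambda=\lambda_n$.

First we estimate the effect of the new unit. By Lemma 2.6, $Q_n(g_n)\le5\lambda/4$. From (5), (6) and Lemma 2.8,

$$\begin{aligned}E_{n-1}Q_n(e_n)&\le Q_n(v)-\frac\lambda Z\Big(\frac34\langle Av,v\rangle+4P_N(v,Av)\Big)\\&\le Q_n(v)-\frac\lambda{2Z}\langle Av,v\rangle+\frac{K\lambda}{Z\Lambda}\|v\|^2+KN^{-d-\delta}Q_n(v).\end{aligned} \tag{32}$$

Next we estimate the effect of changing the form. Put $\Delta=\lambda_n-\lambda_{n-1}$. Since $N_n^d-N_{n-1}^d=1/c$, we have $\Delta\asymp\lambda/(cZ)$, with constants independent of $c$.

Consider the bracket in (16) as a function of $\lambda$ on $[\lambda_{n-1},\lambda_n]$. Its slope is always at most $1$, and it is at most $-1$ if $\max(w_1,w_2)>\lambda_n$. The set where $\max(w_1,w_2)\le\lambda_n$ is the domain of integration in (21). Hence

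$$Q_n(v)-Q_{n-1}(v)\le\Delta\big(2M_N(v)-\|v\|^2\big)\le2K_1\Delta\langle Av,v\rangle-\frac\Delta2\|v\|^2. \tag{33}$$

The slope bound also gives $Q_n(v)\le Q_{n-1}(v)+\Delta\|v\|^2\lesssim Q_{n-1}(v)$.

Choose $c_0$ so that $2K_1\Delta\le\lambda/(4Z)$ whenever $c\ge c_0$, and fix such a $c$. Since $\Lambda\to\infty$, there is $n_0$ such that, for $n\ge n_0$, the lemmas apply and the coefficient $K\lambda/(Z\Lambda)$ in (32) is at most $\Delta/2$. Combining (32) and (33), we obtain for $n>n_0$

$$E_{n-1}Q_n(e_n)+\frac14\lambda_nE_{n-1}\beta_n^2\le\big(1+KN_n^{-d-\delta}\big)Q_{n-1}(e_{n-1}). \tag{34}$$

The series $\sum_nN_n^{-d-\delta}$ converges. Taking expectations and iterating (34) gives

$$\sup_{n\ge n_0}EQ_n(e_n)+\sum_{n>n_0}\lambda_nE\beta_n^2\lesssim EQ_{n_0}(e_{n_0}). \tag{35}$$

For $k\le n_0$, we have $|\beta_k|\le\|f\|$ and the parameters of $g_k$ lie in $U_{N_{n_0}}$. The triangle inequality, (18) and Lemma 2.6 then give $Q_{n_0}(e_k)\lesssim\|f\|_{s,m}^2$ for all $k\le n_0$. Since $Q_n(v)\ge\lambda_n\|v\|^2$, (35) and (18) prove the first bound in (31) and the bound in $H^s$.

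Finally, $\|e_n\|$ is non-increasing, so it tends to zero with probability one. By (5), $\|e_n\|^2=\sum_{k>n}\beta_k^2$. Consequently

$$\mathcal E_s(f)\asymp E\sum_{k\ge1}k^{2s/d}\beta_k^2\lesssim\|f\|_{s,m}^2.$$

In particular, $n^{2s/d}\|e_n\|^2\le\sum_{k>n}k^{2s/d}\beta_k^2\to0$ with probability one. □

Neither smoothness assumption in Theorem 3.1 can be lowered, even for a single target.

**Theorem 3.2** *Let $g\in L^1\cap L^2(R^d)$ be radial with $\|g\|=1$, and let the units be $c$-refining for some $c\ge1$. Suppose that $s>0$ and $\mathcal E_s(f)<\infty$ for one non-zero $f\in L^2(R^d)$. Then $g\in H^s$ and $f\in H^s$. Moreover $\|f\|_{H^s}^2\le K\mathcal E_s(f)$, with $K$ independent of $f$.*

**Proof** The assumption implies $E\|e_n\|^2\to0$. So there is a first index $k$ for which $\beta_k\ne0$ with positive probability, and then $e_k=f-\beta_kg_k$ almost surely.

By (5), the sequences $(Ee_n)_{n\ge0}$ and $(E_ke_n)_{n\ge k}$ satisfy the recursion of Lemma 2.9. By Jensen's inequality, the corresponding sums in (28) are finite for all $s_1\le s$, almost surely in the second case.

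Suppose that $g\in H^{s_0}$, and put $s_1=\min(s,s_0+d/4)$. Lemma 2.9 shows that $f\in H^{s_1}$ and that $e_k\in H^{s_1}$ almost surely. Hence $\beta_kg_k\in H^{s_1}$ almost surely, which forces $g\in H^{s_1}$.

Starting from $s_0=0$, we reach $g\in H^s$ in finitely many steps. Lemma 2.9 with $s_0=s_1=s$ and $v_n=Ee_n$ then gives the estimate for $f$. □

Combining the two theorems yields the characterization announced in the introduction.

**Corollary 3.3** *Let $s>0$. Let $f,g\in L^2(R^d)$ be compactly supported, with $f\ne0$, $g$ radial and $\|g\|=1$. The following statements about $c$-refining units are equivalent:*

*(i) $\mathcal E_s(f)<\infty$ for some $c$;*

*(ii) $\mathcal E_s(f)<\infty$ for all sufficiently large $c$;*

*(iii) $f\in H^s$ and $g\in H^s$.*

*If $g\in H^s$ and $c\ge c_0$, then for targets $f\in H^s$ supported in a fixed ball,*

$$\|f\|_{H^s}^2\asymp\mathcal E_s(f)\asymp E\sum_{n\ge1}n^{2s/d}\beta_n^2 .$$

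We next show that the order in (31) is optimal and that a fixed distribution cannot attain it. Let

$$\mathcal F_s=\{f\in C_c^\infty((0,1)^d):\|f\|_{H^s}\le1\}.$$

This set is bounded in every $H^s_m$.

**Theorem 3.4** *Let $s>0$, and let $g_1,g_2,\dots$ be random unit vectors in $L^2(R^d)$ whose joint distribution does not depend on the target.*

*(i) We have $\sup_{f\in\mathcal F_s}E\operatorname{dist}(f,\operatorname{span}\{g_1,\dots,g_n\})^2\gtrsim n^{-2s/d}$.*

*(ii) If the $g_n$ are independent and identically distributed, then*

$$n^{2s/d}\sup_{f\in\mathcal F_s}E\|f-f_n\|^2\to\infty.$$

*(iii) If, in addition, their common distribution has compact support in $L^2(R^d)$, then $\sum_nE\|f-f_n\|^2=\infty$ for some $f\in C_c^\infty(R^d)$.*

Part (iii) applies to the units (2) and (3) whenever the centers are bounded and the widths are bounded above and below.

**Proof** Let $V_k\subset C_c^\infty((0,1)^d)$ be spanned by $k$ disjointly supported translates of a fixed smooth bump, scaled to diameter $\asymp k^{-1/d}$. Then $\|v\|_{H^s}\lesssim k^{s/d}\|v\|$ on $V_k$. This is immediate for integer $s$ and follows by interpolation for other $s$.

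(i) The squared distances from the members of an orthonormal basis of $V_{2n}$ to any space of dimension at most $n$ have sum at least $n$. So one basis vector has expected squared distance at least $1/2$. Rescale it into $\mathcal F_s$.

(ii) Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $C=C_n$. They are summable, so $k\kappa_k\to0$. Fix $\theta>0$ and put $k=\lceil\theta n\rceil$. Some unit vector $f\in V_{k+1}$ is orthogonal to the first $k$ eigenvectors. For this target,

$$E\|e_n\|^2\ge\|(I-C)^nf\|^2\ge(1-\kappa_{k+1})^{2n},$$

and the right side tends to $1$. After rescaling $f$, we see that the lower limit of the quantity in (ii) is at least a fixed multiple of $\theta^{-2s/d}$. Let $\theta\to0$.

(iii) By compactness, there are finitely many $f^{(j)}\in C_c^\infty$ with $\sum_j\langle f^{(j)},g_1\rangle^2\ge1$ almost surely. For any target $f$, (5) gives

$$\langle f,g_1\rangle(I-C)^ng_1=Ee_n-E_1e_{n+1}.$$

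If the series in (iii) converges for every $f^{(j)}$, it follows that

$$\infty>\sum_{n\ge0}E\|(I-C)^ng_1\|^2=\sum_{k:\,\kappa_k>0}\frac1{2-\kappa_k}.$$

Then $C$ has finite rank, so all units lie almost surely in one finite-dimensional space. Any $f\in C_c^\infty$ outside that space has the required property. □

We turn to TDI units. Their separate widths give an exponent that does not depend on $d$, on classes of mixed smoothness. As is customary for these classes [14], we work on the torus $T^d=R^d/\mathbb Z^d$. Put

$$\Pi(\xi)=\prod_{i=1}^d\max(1,|\xi_i|),\qquad \|f\|_{s,\mathrm{mix}}^2=\sum_{k\in\mathbb Z^d}\Pi(k)^{2s}|\hat f(k)|^2.$$

For $b\in(0,1]^d$, write $[b]=b_1\cdots b_d$ and $bk=(b_1k_1,\dots,b_dk_d)$.

A TDI unit of level $N>1$ is the periodization of (3), with $a$ uniform on $T^d$ and $b$ independent of $a$ with density

$$Y_N^{-1}[b]^{-2}\ \text{ on }\{b\in(0,1]^d:[b]\ge1/N\},\qquad Y_N=\int_0^{\log N}\frac{y^{d-1}\exp(y)}{(d-1)!}\,dy. \tag{36}$$

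If $g$ is supported in $[-1/2,1/2]^d$, this unit has norm one in $L^2(T^d)$. On the unit cube it is a sum of at most $2^d$ ordinary TDI units.

**Theorem 3.5** *Let $s>0$. Suppose that $g$ is supported in $[-1/2,1/2]^d$, $\|g\|=1$, $\int g\,dx\ne0$ and $\int\Pi(\xi)^{2s}|\hat g|^2d\xi<\infty$. Let the $g_n$ be independent TDI units of levels $N_n$, where $Y_{N_n}=1+n/c$. For all sufficiently large $c$ there is $K$ such that, for every $f\in L^2(T^d)$ and $n\ge2$,*

$$\big(E\|f-f_n\|^2\big)^{1/2}\le Kn^{-s}(\log n)^{(d-1)s}\|f\|_{s,\mathrm{mix}}. \tag{37}$$

*No target-independent units give a better order on the unit ball of this norm, however their output weights are chosen.*

**Proof** Averaging over $a$ shows that $C_n$ is the Fourier multiplier $\mu_{N_n}/Y_{N_n}$, where

$$\mu_N(k)=\int_{b\in(0,1]^d,\ [b]\ge1/N}|\hat g(bk)|^2\frac{db}{[b]}.$$

First we bound the mixed norm of a unit. Take $\chi\in C_c^\infty$ equal to $1$ on the support of $g$. Then $\hat g=\hat g*\hat\chi$, so $|\hat g|^2\lesssim|\hat g|^2*|\hat\chi|$. We have $\Pi(k)\le\Pi(bk)/[b]$ and $\Pi(\xi)\le2^d\Pi(\zeta)\Pi(\xi-\zeta)$. Therefore, at level $N$,

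$$\|g_{a,b}\|_{s,\mathrm{mix}}^2\lesssim N^{2s}\int\Pi(\zeta)^{2s}|\hat g(\zeta)|^2\sum_k[b]\,\Pi(bk-\zeta)^{2s}|\hat\chi(bk-\zeta)|\,d\zeta\lesssim N^{2s}.$$

Here the inner sum is uniformly bounded, because $\hat\chi$ decays rapidly and all $b_i\le1$.

Put $\lambda_n=N_n^{2s}$ and

$$Q_n(v)=\sum_k\max\{\lambda_n,(\Pi(k)/L)^{2s}\}|\hat v(k)|^2.$$

We can fix $L$, independent of $c$, so that $Q_n(g_j)\le5\lambda_n/4$ for all $j\le n$.

Next we claim that there is $\delta_0>0$ such that

$$\mu_N(k)\ge\delta_0\quad\text{whenever $N$ is large and }\Pi(k)\le LN. \tag{38}$$

Otherwise $\mu_N(k)\to0$ along a sequence of such pairs with $N\to\infty$. After passing to a subsequence, there is a set $\mathcal I$ of coordinates in which $k_i$ has constant sign and $|k_i|\to\infty$, while the other coordinates are constant. If $\mathcal I$ is empty, monotone convergence contradicts $\hat g(0)\ne0$.

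Suppose that $\mathcal I$ is not empty. For $i\in\mathcal I$ put $\tau_i=b_i|k_i|$ and $k_i^*=\operatorname{sgn}k_i$. For the other $i$ put $\tau_i=b_i$ and $k_i^*=k_i$. Then $bk=\tau k^*$, and $[\tau]\ge L$ implies $[b]\ge1/N$. Fatou's lemma gives

$$\liminf\mu_N(k)\ge\int_\Omega|\hat g(\tau k^*)|^2\frac{d\tau}{[\tau]},\qquad \Omega=\{\tau\in(0,\infty)^d:[\tau]\ge L,\ \tau_i\le1\text{ for }i\notin\mathcal I\}.$$

The set $\Omega$ has non-empty interior. The function $\tau\mapsto\hat g(\tau k^*)$ is real analytic on $R^d$ and is non-zero at the origin. So the integral is positive, and this contradiction proves (38).

By (36), $dY_N/d\log N\ge Y_N$. For $c\ge1$ it follows that $\log(N_n/N_{n-1})\le2/(cY_{N_n})$, and hence $\lambda_n-\lambda_{n-1}\le4s\lambda_n/(cY_{N_n})$. The multipliers of $Q_n$ and $Q_{n-1}$ agree when $\Pi(k)>LN_n$. So for $c\ge\max(1,8s/\delta_0)$ and large $n$, (38) gives

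$$Q_n(v)-Q_{n-1}(v)\le\tfrac12\lambda_n\langle C_nv,v\rangle.$$

All the operators here are multipliers, so $Q_n(v,C_nv)\ge\lambda_n\langle C_nv,v\rangle$. Now (6) yields

$$E_{n-1}Q_n(e_n)+\tfrac14\lambda_nE_{n-1}\beta_n^2\le Q_{n-1}(e_{n-1}).$$

The finitely many initial steps are treated as in Theorem 3.1. Hence $E\|e_n\|^2\lesssim N_n^{-2s}\|f\|_{s,\mathrm{mix}}^2$. Since $N_n\asymp n/(\log n)^{d-1}$, this is (37).

For the lower bound, consider the trigonometric polynomials with frequencies in $\{k:\Pi(k)\le N\}$. They form a space of dimension $\asymp N(\log N)^{d-1}$, on which $\|v\|_{s,\mathrm{mix}}\le N^s\|v\|$. Take $N\asymp n/(\log n)^{d-1}$ so that the dimension is at least $2n$, and repeat the proof of Theorem 3.4(i). □

**Remark 3.6** The Gaussian belongs to every $H^s_\infty$. So for Schwartz targets, Gaussian units reach any prescribed polynomial order once $c$ is large. With a fixed compactly supported parameter distribution, Theorem 3.4(iii) rules out every exponent above $1/2$ for some such target.

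The indicator function of a ball lies in $H^s$ exactly when $s<1/2$. For this activation and non-zero targets in $C_c^\infty$, refining units attain every exponent below $1/(2d)$ for suitable $c$, and no exponent above it.

**Remark 3.7** The networks of Theorem 3.1 also approximate derivatives. Interpolating between the bounds in (31) gives $E\|f-f_n\|_{H^t}^2=O(n^{-2(s-t)/d})$ for $0\le t\le s$. If $s>d/2$, the inequality $\|v\|_\infty\lesssim\|v\|^{1-d/(2s)}\|v\|_{H^s}^{d/(2s)}$ gives $E\|f-f_n\|_\infty^2=O(n^{1-2s/d})$.

The maps $f\mapsto e_n$ are linear contractions and $H^s_m$ is dense. Hence, with probability one, $f_n\to f$ for all $f\in L^2(R^d)$ simultaneously.

## 4. Conclusion

Random hidden units with output weights computed once, by one inner product each, achieve the optimal order of approximation. For RBF units this holds on all of $R^d$, in every dimension and for every smoothness $s>0$. For compactly supported functions, the condition $\mathcal E_s(f)<\infty$ is met for large $c$ exactly when both the target and the activation lie in $H^s$. By the lower bound of DeVore, Howard and Micchelli [15], even training all the parameters cannot improve the order $n^{-s/d}$ on $\mathcal F_s$, as long as they depend continuously on the target. TDI units attain the optimal order for mixed smoothness. What limits the construction in [1, 2] is therefore the fixed sampling distribution, and the weight rule can stay as it is.

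As in [2], the inner products are assumed to be exact. The theorem for TDI units is proved in the periodic setting only. We have not optimized the constants, which depend on the dimension, the smoothness and the activation.

## References

[1] HUANG Guangbin, CHEN Lei, SIEW C K. *Universal approximation using incremental constructive feedforward networks with random hidden nodes* [J]. IEEE Trans. Neural Netw., 2006, **17**(4): 879–892.

[2] LONG Jinling, LI Zhengxue, NAN Dong. *$L^2(R^d)$ approximation capability of incremental constructive feedforward neural networks with random hidden units* [J]. J. Math. Res. Exposition, 2010, **30**(5): 799–807.

[3] KWAPIEŃ S, MYCIELSKI J. *On the Kaczmarz algorithm of approximation in infinite-dimensional spaces* [J]. Studia Math., 2001, **148**(1): 75–86.

[4] GRIEBEL M, OSWALD P. *Stochastic subspace correction in Hilbert space* [J]. Constr. Approx., 2018, **48**: 501–521.

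[5] GUO Xin, LIN Junhong, ZHOU Dingxuan. *Rates of convergence of randomized Kaczmarz algorithms in Hilbert spaces* [J]. Appl. Comput. Harmon. Anal., 2022, **61**: 288–318.

[6] DEREZIŃSKI M, DONG Xiaoyu. *How AI settled the complexity of the oldest SGD algorithm*. arXiv:2606.29593, 2026.

[7] LIU Xinliang, MAO Tong, XU Jinchao. *Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks*. arXiv:2505.00351, 2025.

[8] FU Zhaohui, WANG Yangshuai. *Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks*. arXiv:2608.19797, 2026.

[9] PLATT J. *A resource-allocating network for function interpolation* [J]. Neural Computation, 1991, **3**(2): 213–225.

[10] FLOATER M S, ISKE A. *Multistep scattered data interpolation using compactly supported radial basis functions* [J]. J. Comput. Appl. Math., 1996, **73**: 65–78.

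[11] WENDLAND H. *Multiscale analysis in Sobolev spaces on bounded domains* [J]. Numer. Math., 2010, **116**: 493–517.

[12] AVESANI S, ISKE A, MULTERER M, WENZEL T. *Greedy multiscale kernel algorithms*. arXiv:2610.21615, 2026.

[13] KRIEG D. *Optimal Monte Carlo methods for $L^2$-approximation* [J]. Constr. Approx., 2019, **49**: 385–403.

[14] DŨNG D, TEMLYAKOV V, ULLRICH T. *Hyperbolic Cross Approximation* [M]. Cham: Birkhäuser, 2018.

[15] DEVORE R A, HOWARD R, MICCHELLI C. *Optimal nonlinear approximation* [J]. Manuscripta Math., 1989, **63**: 469–478.
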